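\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\MP}{\mu_{\mathrm{MP}}}
\newcommand{\FC}{\mu_{\mathrm{FC}}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\huge\bf The mutual affinity of\\[6pt] random quantum states}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We choose $K$ density matrices of dimension $N$ independently from the uniform
(Hilbert--Schmidt) measure and form the matrix of their affinities, or root
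fidelities. When $K/N^2\to\tau\in(0,\infty)$, its eigenvalue distribution
converges almost surely to an explicit free convolution of a semicircle law
with infinitely many Marchenko--Pastur laws, and its smallest eigenvalue
converges to the lower edge of this limit. There is an explicit constant
$\tau_c$, numerically about $0.46$, such that the matrix is eventually positive
definite if $\tau<\tau_c$ and has a positive fraction of negative eigenvalues
if $\tau>\tau_c$.
\end{abstract}

\section{Introduction}

The \emph{affinity} of two probability measures on $N$ points is
$\sum_\alpha\sqrt{\mu_{1\alpha}\mu_{2\alpha}}$. Fannes and
Spincemaille~\cite{FS} proposed to describe the mutual affinity of $K$ measures
by the spectrum of the $K\times K$ matrix of their affinities. For independent
measures, uniform on the simplex, and $K$ proportional to $N$, they found one
eigenvalue near $\pi K/4$. The others follow the Marchenko--Pastur law dilated
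by $1-\pi/4$.

Two quantum states, that is, $N\times N$ density matrices, produce a pair of
probability measures once a measurement has been chosen. The smallest affinity
that a measurement can achieve is the \emph{root fidelity}~\cite{FC}
\[
 F(\rho_1,\rho_2):=\Tr\bigl|\sqrt{\rho_1}\sqrt{\rho_2}\bigr| .
\]
For diagonal states this is the classical affinity, and the \emph{Bures
distance} $\sqrt{1-F}$ is then the Hellinger distance. The mutual affinity of
$K$ states is accordingly described by
\[
 G:=\bigl[F(\rho_i,\rho_j)\bigr]_{i,j=1,\dots,K}.
\]

The classical matrix is a Gram matrix. The quantum one need not be, because the
best measurement depends on the pair. Fannes, de Melo, Roga and
\.Zyczkowski~\cite{FMRZ} showed that $G\ge0$ for three states and found that
this can fail for four. When it fails, no family of probability measures, on any
event space, has the same affinities as the states. How many \emph{random}
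states does it take for this to happen, and what replaces the Marchenko--Pastur
law?

We answer both questions for independent states drawn from the normalised
Lebesgue measure on the set of density matrices, in the limit $N\to\infty$,
$K/N^2\to\tau\in(0,\infty)$. The answer involves the infinite Hankel matrix
\begin{equation}\label{T}
 T:=\bigl[M_{n+m-1}-M_{n+m}\bigr]_{n,m\ge1}
 =\begin{pmatrix}\frac14&\frac7{128}&\cdots\\[2pt]
 \frac7{128}&\frac3{128}&\\ \vdots&&\ddots\end{pmatrix},
 \qquad M_n:=n\left|\binom{3/2}{n+1}\right|,
\end{equation}
and the numbers
\[
 V:=\frac{16}{3\pi}-\frac{13}8,\qquad \sigma^2:=V-\Tr T^2 .
\]
We shall see that $T\ge0$ and $\sigma^2>0$. The empirical eigenvalue
distribution $\mu_K$ of $G$ converges to the law $\nu_\tau$ with $R$-transform
\begin{equation}\label{R}
 R(w)=\frac14+\tau\sigma^2w+\Tr\frac{\tau wT^2}{1-\tau wT}.
\end{equation}
Thus $\nu_\tau$ is the free convolution of a semicircle law centred at $1/4$
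with one centred Marchenko--Pastur law for each eigenvalue of $T$. The classical
limit has the same form, with $\sigma=0$ and with both $1/4$ and $T$ replaced by
the number $1-\pi/4$.

We also prove that no eigenvalue stays below the support of $\nu_\tau$.
Positivity of $G$ therefore has a sharp threshold, which is
\begin{equation}\label{tc}
 \tau_c:=\max_{y>0}\Theta(y),\qquad
 \Theta(y):=\frac y4-\sigma^2y^2-\Tr\frac{y^2T^2}{1+yT}.
\end{equation}
It is also the threshold for the states, with their Bures distances, to embed
isometrically in a Euclidean space. We do not decide the case $\tau=\tau_c$.
Clearly $\Theta(y)\ge y/4-Vy^2$, while Jensen's inequality and $T_{11}=1/4$ give
$\Theta(y)\le y/(4+y)$. Hence $1/5<\tau_c<1$. A numerical evaluation, which is
not used in the proofs, gives $0.267$ and $0.022$ for the two largest
eigenvalues of $T$, $\sigma^2\approx0.0011$ and $\tau_c\approx0.46$.

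The earlier analytic results on random mixed states that we know of concern a
single entry of $G$: its mean~\cite{ZS2}, its limit $3/4$~\cite{PPZ} and its
variance~\cite{LK}. Closest to our problem are the inner-product kernel matrices
$[f(\langle x_i,x_j\rangle)]$. Their limiting spectrum is the free convolution
of a semicircle law with one Marchenko--Pastur law~\cite{CS,FM,LY}, and their
extreme eigenvalues were determined, under conditions on $f$, in~\cite{FM,KNH}.
General positive kernels with concentrated features are treated in~\cite{Che}.
These results do not cover $F$, which is not a function of one inner product, is
not a positive kernel, and is not differentiable at singular states.

In Section~\ref{exp} we decompose $F$ under the action of the unitary group and
identify the limit of $\E\mu_K$; this is Theorem~\ref{th1}. Section~\ref{as}
contains Theorem~\ref{th2}, on almost sure convergence, the smallest eigenvalue
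and the threshold.

\section{Convergence in expectation}\label{exp}

Throughout, $N$ is large and $c,C$ are positive constants depending at most on
$\tau$. Put $\tr=N^{-1}\Tr$. We give the complex $N\times N$ matrices the real
inner product $\Re\tr X^*Y$, with norm $\|\cdot\|_2$ and unit sphere $\Sp$. The
operator norm is $\|\cdot\|$. Let $X,Y$ be independent and uniform on $\Sp$, and
put $A=XX^*$, $B=YY^*$. Then $A/N$ and $B/N$ are uniformly distributed
states~\cite{ZS1}. Their affinity is
\[
 F(X,Y)=\tr|X^*Y|=\tr(AB)^{1/2},
\]
which is $1$-Lipschitz in each variable. We realise the $K$ states by
independent points $X_1,\dots,X_K$ of $\Sp$.

We use two groups of standard facts. First, on any product of copies of $\Sp$,
the Poincar\'e and logarithmic Sobolev inequalities give~\cite{AS,AGZ}
\begin{equation}\label{P}
 \Var f\le N^{-2}\,\E|\nabla f|^2,\qquad
 \|f-\E f\|_{L^q}\le C\sqrt q\,N^{-1}\|\nabla f\|_{L^q}\quad(q\ge2),
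\end{equation}
as well as L\'evy's bound $\P(|f-\E f|>t)\le2\re^{-cN^2t^2}$ for $1$-Lipschitz
$f$. Second, $\P(\|X\|>3)\le\re^{-cN}$, and always $\|X\|\le\sqrt N$. The
moments of $A$ converge in probability to those of the Marchenko--Pastur law
$\MP$ on $[0,4]$. By asymptotic freeness, the moments of $AB$, and those of
$AUAU^*$ for a Haar unitary $U$, converge to those of the Fuss--Catalan law
$\FC$. This law has a density on $[0,27/4]$, and
$\int\sqrt x\,\rd\FC=3/4$; see~\cite{AGZ,PPZ}.

In particular all off-diagonal entries of $G$ are close to $3/4$, so that $G$
has an eigenvalue of about $3K/4$. The bulk of the spectrum is as follows.

\begin{theorem}\label{th1}
For independent uniformly distributed states and $K/N^2\to\tau\in(0,\infty)$,
the measure $\E\mu_K$ converges weakly to the compactly supported law $\nu_\tau$
with $R$-transform~\eqref{R}.
\end{theorem}

We begin by splitting off the part of $F$ that depends only on the spectra of
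the two states:
\[
 F_0(X,Y):=\int F(X,UY)\,\rd U,\qquad k:=F-F_0 .
\]
Let $H$ be the matrix with entries $k(X_i,X_j)$ for $i\ne j$ and zero diagonal.

\begin{lemma}\label{l1}
We have $G=\frac14+H+G_0+G_1$, where $G_0\ge0$ has rank at most $N$ and
$\|G_1\|\to0$ almost surely.
\end{lemma}

\begin{proof}
Take $G_0=[F_0(X_i,X_j)]$. Then $G_1$ is diagonal, with entries
$3/4-F_0(X_i,X_i)$. The function $F_0(X,X)$ is $2$-Lipschitz and its mean tends
to $3/4$, so L\'evy's bound gives $\|G_1\|\to0$.

Let $\Delta$ be the Vandermonde determinant and $d=(0,1,\dots,N-1)$. For $A>0$
with eigenvalues $x_i$, the Gelfand--Naimark spherical functions are
\[
 \Psi_s(A)=\frac{\Delta(d)}{\Delta(s)}\,
 \frac{\det[x_i^{s_j}]}{\det[x_i^{d_j}]},\qquad s\in\mathbb R^N .
\]
They satisfy $\int\Psi_s(A^{1/2}UBU^*A^{1/2})\,\rd U=\Psi_s(A)\Psi_s(B)$
\cite[Ch.~IV]{He}. Let $s(l)$ be $d$ with its $l$th entry raised by $1/2$.
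Expanding the determinants gives
$(\sum_ix_i^{1/2})\det[x_i^{d_j}]=\sum_l\det[x_i^{s(l)_j}]$, that is,
\[
 \Tr A^{1/2}=\sum_{l=1}^Nc_l\Psi_{s(l)}(A),\qquad
 c_l=\frac{\Delta(s(l))}{\Delta(d)} .
\]
The sequence $s(l)$ is still increasing, so $c_l>0$. Therefore
$F_0=N^{-1}\sum_lc_l\Psi_{s(l)}(A)\Psi_{s(l)}(B)$ is a positive kernel of rank
at most $N$.
\end{proof}

Let $\cK$ be the integral operator with kernel $k$ on the $L^2$ space of the
uniform measure on states. It annihilates all functions of the spectrum,
including the constants. Since $F_0(\cdot,Y)$ is a conditional expectation of
$F(\cdot,Y)$, \eqref{P} gives
\begin{equation}\label{hs}
 \E_X\,k(X,Y)^2\le N^{-2}\ \text{ for all }Y,\qquad \Tr\cK^2\le N^{-2}.
\end{equation}

\begin{lemma}\label{l2}
We have $T\ge0$ and $\sigma^2>0$. The spectrum of $N^2\cK$ lies in $[-o(1),C]$,
and
\[
 N^2\Tr\cK^2\to V,\qquad N^{2q-2}\Tr\cK^q\to\Tr T^q\quad(q=3,4,\dots).
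\]
\end{lemma}

\begin{proof}
\emph{Step 1: a continuity estimate.} Put
\[
 k_f:=\Tr f(AB)-\int\Tr f(AUBU^*)\,\rd U,\qquad
 [f]^2:=\int xf'(x)^2\,\rd\FC(x),
\]
so that $k=k_{\sqrt x}/N$. Suppose that $g(t)=f(t^2)$ is a polynomial. The
gradient in $X$ of $\Tr f(AB)=\Tr g(|X^*Y|)$ has norm at most
$N\|Y\|\,\|g'(|X^*Y|)\|_2$, and similarly in $Y$. As
$\E k_f^2\le\Var\Tr f(AB)$, \eqref{P} yields
\begin{equation}\label{cont}
 \limsup_N\|k_f\|_{L^2}\le C[f].
\end{equation}
Polynomials are dense in the Hilbert space $\mathcal H$ of functions, modulo
constants, with $[f]<\infty$. This space contains $\sqrt x$.

\emph{Step 2: polynomials.} Write $\Cov_U$ for the sesquilinear covariance
obtained on replacing $B$ by $UBU^*$ with $U$ Haar distributed. We use second
order freeness~\cite{MSS}, in the following form. If the moments of
deterministic $A$ and $B$ converge to those of $\MP$, then these covariances
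converge for traces of polynomials in $A$ and $B$. Moreover, for real
polynomials $a_i,b_i,a_i',b_i'$ of $\MP$-mean zero,
\begin{multline}\label{sof}
 \Cov_U\Bigl(\Tr\prod_{i=1}^ma_i(A)b_i(B),\ \Tr\prod_{i=1}^na_i'(A)b_i'(B)\Bigr)\\
 \longrightarrow\ \delta_{mn}\sum_{r\bmod m}\ \prod_{i=1}^m
 \langle a_i,a'_{i+r}\rangle\langle b_i,b'_{i+r}\rangle ,
\end{multline}
with inner products in $L^2(\MP)$. For our random $A,B$ these limits hold in
probability.

Define polynomials $P_n$ by
\[
 a_u(x):=\frac{1-u}{(1-u)^2+ux}-1=\sum_{n\ge1}u^nP_n(x).
\]
They are centred and orthonormal. Indeed, for $x=2-2\cos\vartheta$ we have
$P_n=\cos((n+\frac12)\vartheta)/\cos(\vartheta/2)$ and
$\rd\MP=\frac2\pi\cos^2(\vartheta/2)\,\rd\vartheta$. Let $Z^\circ=Z-\tr Z$ and
$e_{nm}=\Tr P_n(A)^\circ P_m(B)^\circ$. By~\eqref{sof}, the $e_{nm}$ are
asymptotically orthonormal for $\Cov_U$. For polynomials $f,g$ set
\[
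 V(f,g):=\lim\Cov_U(k_f,k_g),\qquad T_f(n,m):=\lim\Cov_U(k_f,e_{nm}).
\]

The unitary group acts on functions of $B$ by conjugation. Let $k_f'$ be the
projection of $k_f$ on the isotypic component of the adjoint representation:
\[
 k_f'(A,B)=(N^2-1)\int\sum_\alpha\tr(E_\alpha UE_\alpha U^*)\,
 \Tr f(AUBU^*)\,\rd U ,
\]
where $(E_\alpha)$ is an orthonormal basis of the traceless Hermitian matrices.
By the Weingarten formula~\cite{CSn}, this is a linear combination of the terms
\[
 \sum_\alpha\tr(E_\alpha A^n)\tr(E_\alpha B^m)=\tr\bigl((A^n)^\circ(B^m)^\circ\bigr),
 \qquad n,m\le\deg f,
\]
with coefficients depending only on the two spectra. So, for given spectra,
$k_f'$ is the orthogonal projection of $k_f$ on the span of the $e_{nm}$ with
$n,m\le\deg f$. It follows that the symmetric matrix $T_f$ vanishes outside this
range and that
\begin{equation}\label{poly}
 \Bigl\|k_f'-\sum_{n,m}T_f(n,m)e_{nm}\Bigr\|_{L^2}\to0,\qquad
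 \E k_f^2\to V(f,f).
\end{equation}
Here we may pass from convergence in probability to convergence of expectations
because $k_f$ and $e_{nm}$ are bounded in $L^4$, by~\eqref{P}. In particular
$\|T_f\|_\HS^2\le V(f,f)\le C[f]^2$. Thus $T_f$ and $V(f,g)$ extend continuously
to $\mathcal H$, and by~\eqref{cont}, $N^2\Tr\cK^2\to V(\sqrt x,\sqrt x)$.

\emph{Step 3: evaluation for the square root.} Let $f_s(x)=\log(1+sx)$ and
\[
 s=\frac u{(1-u)^3},\qquad \omega=\frac u{(1-u)^2},\qquad \kappa=\frac{1-u}u .
\]
From $(1+\omega x)a_u(x)=\omega(1-u-x)$ one obtains the factorisation
\[
 1+sAB=(1-u)\,(1+\omega A)\bigl(1+\kappa\,a_u(A)a_u(B)\bigr)(1+\omega B),
\]
of the kind used by Haagerup~\cite{Ha} for the $S$-transform. Take the logarithm
of the determinant. As formal power series in $u$, and up to terms depending
only on the spectra,
\[
 \Tr f_s(AB)=\sum_{m\ge1}\frac{(-1)^{m-1}\kappa^m}m\Tr\bigl(a_u(A)a_u(B)\bigr)^m .
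\]
Let $s'$ correspond to $v$ as $s$ does to $u$. Since
$\langle a_u,a_v\rangle=uv/(1-uv)$, \eqref{sof} gives
\begin{equation}\label{fs}
 T_{f_s}(n,m)=(1-u)u^{n+m-1},\qquad V(f_s,f_{s'})=-\log(1-\chi),
\end{equation}
where
\[
 \chi:=\frac{uv(1-u)(1-v)}{(1-uv)^2}=\Tr T_{f_s}T_{f_{s'}} .
\]
So far these are identities between Taylor series. But $s\mapsto f_s$ is real
analytic from $(-4/27,\infty)$ to $\mathcal H$, and $0\le\chi\le1/4$ on
$[0,1)^2$. Hence \eqref{fs} holds for all $u,v\in[0,1)$.

Now $\sqrt x=\int f_s(x)\,\rd\fm$, where
\[
 \rd\fm=\frac{\rd s}{2\pi s^{3/2}}=\frac1{2\pi}u^{-3/2}(1-u)^{1/2}(1+2u)\,\rd u .
\]
The integrals over $1/n\le s\le n$ converge in $\mathcal H$, since their
derivatives increase to that of $\sqrt x$. We may therefore
integrate~\eqref{fs}. Beta integrals give $\int u^n\rd\fm=M_n$, so
$T_{\sqrt x}=T$. This matrix is positive because each $T_{f_s}$ is. Moreover
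\begin{equation}\label{sig}
 V(\sqrt x,\sqrt x)-\Tr T^2=\iint\bigl(-\log(1-\chi)-\chi\bigr)\,\rd\fm\,\rd\fm>0 .
\end{equation}

To compute $V(\sqrt x,\sqrt x)$, write $-\log(1-\chi)=\Lambda+2\log(1-uv)$ with
$\Lambda=-\log(1-3uv+u^2v+uv^2)$. Using
$s\partial_s=\frac{u(1-u)}{1+2u}\partial_u$, one finds
\[
 (s\partial_s+s'\partial_{s'})\Lambda=\frac{6uv}{(1+2u)(1+2v)} .
\]
The function $\Lambda$ vanishes at $s=0$ and increases with $s$, so Tonelli's
theorem gives $\int s\partial_s\Lambda\,\rd\fm=\frac12\int\Lambda\,\rd\fm$. As
$\int u(1+2u)^{-1}\rd\fm=1/4$, we get $\iint\Lambda\,\rd\fm\,\rd\fm=3/8$. Next,
Gauss's summation formula gives $\sum_{j\ge0}\binom{3/2}j^2=32/(3\pi)$ and
$\sum_{j\ge0}j\binom{3/2}j^2=8/\pi$, whence
\[
 -\iint\log(1-uv)\,\rd\fm\,\rd\fm=\sum_{n\ge1}\frac{M_n^2}n=1-\frac8{3\pi}.
\]
Thus $V(\sqrt x,\sqrt x)=V$, and \eqref{sig} says that $\sigma^2>0$.

\emph{Step 4: multiplicities.} We bound eigenvalues by means of their
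multiplicities, as in~\cite{SX}. The operator $\cK$ commutes with conjugation
and vanishes on invariant functions. Write $\cK=\cK'\oplus\cK''$, where $\cK'$
acts on the adjoint component and has kernel $k'_{\sqrt x}/N$.

Every irreducible representation occurring in the range of $\cK''$ has dimension
at least $cN^3$. To see this, let $n_1,\dots,n_{N-1}$ be its Dynkin labels. The
centre acts trivially, so $\sum in_i\equiv0\pmod N$. Weyl's dimension formula is
increasing in each label. If $n_i>0$ for some $3\le i\le N-3$, the dimension is
at least $\binom N3$. Otherwise put $l=n_1+2n_2+2n_{N-2}+n_{N-1}$. For $l\le2$
the congruence leaves only the trivial and the adjoint representation. For
$l\ge3$ we lower the labels until $l\in\{3,4\}$. This leaves finitely many
cases, in each of which the dimension is a polynomial in $N$ of degree $l$.

By~\eqref{hs}, therefore, $\|\cK''\|\le CN^{-5/2}$. Hence $N^2\|\cK''\|\to0$ and
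$N^{2q-2}\Tr|\cK''|^q\to0$ for $q\ge3$.

By Schur's lemma, $N^2\cK'=S_N\otimes1_{N^2-1}$ for some operator $S_N$.
Likewise, for a polynomial $f$, the operator with kernel $N\sum T_f(n,m)e_{nm}$
has the form $S_N^f\otimes1_{N^2-1}$. By \eqref{cont} and \eqref{poly},
\[
 \limsup_N\|S_N-S_N^f\|_\HS\le C[\sqrt x-f].
\]
Schur's lemma also gives
\[
 \E\,\tr(P_n(A)E_\alpha)\tr(P_m(A)E_{\alpha'})=\frac{\delta_{\alpha\alpha'}J_{nm}}{N^2-1},
 \qquad J_{nm}:=\E\tr P_n(A)^\circ P_m(A)^\circ\to\delta_{nm}.
\]
So the nonzero eigenvalues of $S_N^f$ are those of the $\deg f\times\deg f$
matrix $\frac{N^2}{N^2-1}J^{1/2}T_fJ^{1/2}$, which tends to $T_f$. Letting
$f\to\sqrt x$ in $\mathcal H$, we conclude that $\Tr S_N^q\to\Tr T^q$ for
$q\ge2$ and that the spectrum of $S_N$ lies in $[-o(1),C]$.
\end{proof}

We pass from $\cK$ to $H$ by Lindeberg's replacement method. Let $\theta_a$ be
the nonzero eigenvalues of $\cK$ and $\varphi_a$ real orthonormal
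eigenfunctions, which are centred. Let $g_{ia}$ be independent standard
Gaussians. For $0\le n\le K$, let $H^{[n]}$ have zero diagonal and off-diagonal
entries
\[
 H^{[n]}_{ij}=\sum_a\theta_ay_{ia}y_{ja},\qquad
 y_{ia}=\begin{cases}\varphi_a(X_i),&i\le n,\\ g_{ia},&i>n.\end{cases}
\]
The series converge in $L^2$, and $H^{[K]}=H$.

The matrices $H^{[n]}$ and $H^{[n-1]}$ share the minor $H'$ obtained by deleting
row and column $n$. Denote their $n$th rows, without the diagonal entry, by $h$
and $\tilde h$. Let $\mathcal F_n$ be generated by the variables with index
$j\ne n$, and put $f_j=\sum_a\theta_ay_{ja}\varphi_a$. Given $\mathcal F_n$, the
vector $h=(f_j(X_n))_{j\ne n}$ and the Gaussian vector $\tilde h$ are centred
and have the same covariance $\Sigma=[\langle f_j,f_l\rangle]$.

Fix $p=N^{1/100}$ and $\delta=N^{-1/10}$. We call a centred random vector $h$
\emph{concentrated} if $\E|h|^2\le\tau+1$ and
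$\|\phi(h)-\E\phi(h)\|_{L^p}\le\delta$ for every $1$-Lipschitz $\phi$. Taking
$\phi(h)=|Q^{1/2}h|$, we then have
\begin{equation}\label{quad}
 \bigl\|\langle h,Qh\rangle^{1/2}-(\Tr\Sigma Q)^{1/2}\bigr\|_{L^p}\le2\delta
 \qquad(0\le Q\le1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th1}]
By Lemma~\ref{l1} and $N=o(K)$, it is enough to treat $\frac14+H$. Fix $z$ with
$\Im z>0$. The Schur complement formula gives
\[
 \Tr(z-H^{[n]})^{-1}-\Tr(z-H')^{-1}
 =\frac{1+\langle h,(z-H')^{-2}h\rangle}{z-\langle h,(z-H')^{-1}h\rangle},
\]
and the same holds for $H^{[n-1]}$ with $\tilde h$. The right side is at most
$1/\Im z$ in modulus, and its denominator is at least $\Im z$ in modulus.
Lemma~\ref{l3} below shows that, outside an $\mathcal F_n$-event of probability
$2\re^{-p}$, both rows are conditionally concentrated. By~\eqref{quad}, the
quadratic forms are then within $O(\delta)$ of their conditional means in $L^1$.
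These means are the same for $h$ and $\tilde h$. Summing over $n$ and dividing
by $K$, we see that the expected Cauchy transforms of $H$ and $H^{[0]}$ differ
by $O(\delta)$.

Let $g_a=(g_{ia})_{i\le K}$ and
\[
 W:=\sum_a\theta_a(g_ag_a^{\mathsf T}-1).
\]
The matrix $W-H^{[0]}$ is diagonal. By~\eqref{hs} its entries have $L^4$ norm at
most $C/N$, so
\begin{equation}\label{diag}
 \E\|W-H^{[0]}\|\le CK^{1/4}/N\to0 .
\end{equation}
A joint cumulant of $q\ge2$ entries of $W$ equals $\Tr\cK^q$ times the
corresponding cumulant for $g_1g_1^{\mathsf T}$. Hence
\[
 \frac1K\E\Tr W^m=\sum_\pi c_\pi(K)\prod_{I\in\pi}K^{|I|-1}\Tr\cK^{|I|},
\]
where $\pi$ runs over the partitions of $\{1,\dots,m\}$ without singletons. The
$c_\pi(K)$ do not depend on $\cK$. They are the coefficients in the genus
expansion for real compound Wishart matrices, and they tend to $1$ if $\pi$ is
non-crossing and to $0$ otherwise~\cite[Ch.~4]{HP}. By Lemma~\ref{l2}, the
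moments converge to those with free cumulants
\[
 0,\quad\tau V,\quad\tau^2\Tr T^3,\quad\tau^3\Tr T^4,\quad\dots
\]
These grow at most exponentially, so they determine a compactly supported law.
Shifting it by $1/4$ gives~\eqref{R}.
\end{proof}

It remains to show that the rows are concentrated. Each entry of $h$ has a
gradient of order one, which alone would allow $h$ to fluctuate on the scale
$\sqrt K/N\approx1$. We gain a power of $N$ because the gradients of different
entries are nearly orthogonal.

\begin{lemma}\label{l3}
Let $L$ be the norm of the derivative of $X\mapsto(f_j(X))_{j\ne n}$ at $X_n$.
Then $\|L\|_{L^p}\le CN^{7/8}$. Outside an $\mathcal F_n$-event of probability
at most $2\re^{-p}$, both $h$ and $\tilde h$ are concentrated given
$\mathcal F_n$.
\end{lemma}

\begin{proof}
We first count small singular values. Let $n_X(t)$ be the number of singular
values of $X$ below $t$. Let $\Gamma$ be a complex Gaussian matrix with entries
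of variance $1/N$, and let $\Gamma'$ be $\Gamma$ with $d=\lceil tN\rceil$ columns
removed. Interlacing and the mean of the inverse Wishart matrix give, for
$1/N\le t\le1/2$,
\[
 \E n_\Gamma(t)\le d+t^2\,\E\Tr(\Gamma'^*\Gamma')^{-1}=d+t^2N(N-d)/d\le CtN .
\]
Writing $X=\Gamma/\|\Gamma\|_2$, which is independent of $\|\Gamma\|_2$, we get
$\E n_X(t)\le2\E n_\Gamma(2t)$. From now on $t=N^{-1/4}$. Apply L\'evy's bound
to $\tr\phi(|X|)$, where $\phi$ is the $t^{-1}$-Lipschitz function equal to $1$
on $[0,t]$ and to $0$ on $[2t,\infty)$. It shows that, with probability at least
$1-C\re^{-cN}$, the matrix $X$ is invertible, $\|X\|\le3$ and $n_X(t)\le CtN$.
Call such $X$ good.

Put $\mathcal C(X)=\E_Y[\nabla_Xk\otimes\nabla_Xk]$, which has trace at most
$4$. We claim that
\begin{equation}\label{grad}
 \|\mathcal C(X)\|\le CN^{-1/4}\qquad\text{for good }X .
\end{equation}
Let $X^*Y=\sum_is_iu_iv_i^*$ be a singular value decomposition, and put
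\[
 U_0=\sum_iv_iu_i^*,\qquad U_1=\sum_i\min(s_i/t^2,1)\,v_iu_i^* .
\]
The derivative of $F(\cdot,Y)$ in a unit direction $Z$ is $\Re\tr Z^*YU_0$. The
derivative of $F_0$ is a conditional expectation of this, so
\[
 \langle Z,\mathcal C(X)Z\rangle\le\Var_Y(\Re\tr Z^*YU_0).
\]
Since $N\|U_0-U_1\|_2^2\le n_{X^*Y}(t^2)\le n_X(t)+n_Y(t)$, we have
\[
 \E_Y|\tr Z^*Y(U_0-U_1)|^2\le\E_Y\|Y\|^2\|U_0-U_1\|_2^2\le Ct .
\]
The matrix $U_1$ is a block of an odd $t^{-2}$-Lipschitz function of the
Hermitian dilation of $X^*Y$. Functional calculus preserves Lipschitz constants
in the Hilbert--Schmidt norm, so the gradient in $Y$ of $\Re\tr Z^*YU_1$ has
norm at most $1+3t^{-2}\|Y\|$. By~\eqref{P} its variance is at most $C/N$. This
proves~\eqref{grad}.

Given $X_n=X$, the gradients $\nabla f_j(X)$ are independent. For $j<n$ we have
$f_j=k(\cdot,X_j)$, so the gradient has norm at most $2$ and second moment
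$\mathcal C(X)$. For $j>n$, note that
$\theta_a\nabla\varphi_a(X)=\E_Y[\nabla_Xk(X,Y)\varphi_a(Y)]$. Bessel's
inequality gives
\[
 \sum_a\theta_a^2\,\nabla\varphi_a(X)\otimes\nabla\varphi_a(X)\le\mathcal C(X).
\]
Hence the Gaussian series for $f_j$ converges in the Sobolev space
$W^{1,p}(\Sp)$, and $\nabla f_j(X)$ is Gaussian with covariance at most
$\mathcal C(X)$.

Put $\Xi_j=\nabla f_j(X)\otimes\nabla f_j(X)$. In both cases $\|\Xi_j\|_\HS$ has
conditional $L^p$ norm at most $Cp$, and
\[
 L^2=\Bigl\|\sum_j\Xi_j\Bigr\|\le K\|\mathcal C(X)\|
 +\Bigl\|\sum_j\bigl(\Xi_j-\E[\Xi_j\mid X]\bigr)\Bigr\|_\HS .
\]
The first term has $L^p$ norm at most $CN^{7/4}$, by~\eqref{grad} and the
probability bound for good $X$. The second has $L^p$ norm at most
$Cp^{3/2}\sqrt K$, by the Marcinkiewicz--Zygmund inequality in Hilbert space.
This proves the bound on $L$.

By Markov's inequality, $\E[L^p\mid\mathcal F_n]^{1/p}\le CN^{7/8}$ outside an
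event of probability $\re^{-p}$. Then \eqref{P} gives, conditionally,
\[
 \|\phi(h)-\E\phi(h)\|_{L^p}\le C\sqrt p\,N^{-1/8}\le\delta
\]
for all $1$-Lipschitz $\phi$. Linear $\phi$ show that
$\|\Sigma\|^{1/2}\le C\sqrt p\,N^{-1/8}$, so Gaussian concentration gives the
bound $CpN^{-1/8}\le\delta$ for $\tilde h$. Finally, by~\eqref{hs},
\[
 \Tr\Sigma\le\frac{n-1}{N^2}+\sum_{j>n}\sum_a\theta_a^2g_{ja}^2 .
\]
The right side has mean at most $K/N^2$, and its square root is
$N^{-1}$-Lipschitz in the Gaussians. It exceeds $\tau+1$ with probability at
most $\re^{-cN^2}$.
\end{proof}

\section{Almost sure convergence and positivity}\label{as}

Theorem~\ref{th1} leaves room for $o(K)$ negative eigenvalues at every $\tau$.
We now locate the smallest one. The almost sure statements hold however the
samples for different $N$ are coupled.

\begin{theorem}\label{th2}
Under the assumptions of Theorem~\ref{th1}, with probability one,
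$\mu_K\to\nu_\tau$ weakly and
\[
 \lambda_{\min}(G)\ \longrightarrow\ \min\operatorname{supp}\nu_\tau
 =\max_{y>0}\frac{\Theta(y)-\tau}y .
\]
Consequently, with probability one, the following holds for all large $N$.
\begin{itemize}
\item[(i)] If $\tau<\tau_c$, then $G$ is positive definite, and the $K$ states
with the Bures distance embed isometrically in a Euclidean space.
\item[(ii)] If $\tau>\tau_c$, then $G$ has at least $cK$ negative eigenvalues,
and there is no such embedding.
\end{itemize}
\end{theorem}

\begin{proof}
Changing one state changes $G$ by a matrix of rank at most two, and hence the
Cauchy transform of $\mu_K$ at $z$ by at most $C/(K\Im z)$. The bounded
differences inequality, the Borel--Cantelli lemma and Theorem~\ref{th1} give
$\mu_K\to\nu_\tau$ almost surely.

Let $e(\tau)=\max_{y>0}(\Theta(y)-\tau)/y$. The maximum is attained because
$\tau$ and $\sigma^2$ are positive, so $e(\tau)$ has the sign of $\tau_c-\tau$.
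For real $z$ below the support of $\nu_\tau$, the Cauchy transform
$w=\int(z-x)^{-1}\rd\nu_\tau(x)$ is negative. The relation $z=R(w)+1/w$ holds
near $z=-\infty$. Since $T\ge0$, the function~\eqref{R} is analytic on the
negative axis, and the relation holds for all such $z$. With $y=-\tau w$ it
reads $z=(\Theta(y)-\tau)/y$. Therefore, almost surely,
\[
 \limsup\lambda_{\min}(G)\le\min\operatorname{supp}\nu_\tau\le e(\tau).
\]
By Lemma~\ref{l1}, the convergence of $\lambda_{\min}(G)$ and the formula for
its limit will follow from
\begin{equation}\label{goal}
 \liminf\lambda_{\min}(H)\ge e(\tau)-\tfrac14\qquad\text{almost surely}.
\end{equation}

We first prove this in expectation. As in~\cite{Cha}, we apply the replacement
method to a free energy. Put
\[
 \beta=(\log N)^2,\qquad \varepsilon=\beta^2\sqrt\delta,\qquad
 \Phi(M)=\log\Tr\re^{-\beta M},\qquad \Phi_n=\E\Phi(H^{[n]}).
\]
Let $M$ be symmetric with zero diagonal, let $M_{(i)}$ retain only its $i$th row
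and column, and put $D_i=\Phi(M)-\Phi(M-M_{(i)})$. Lemma~\ref{l4} below shows
that $D_i\ge0$. As $\Phi$ is convex and $\sum_iM_{(i)}=2M$,
\begin{equation}\label{sum}
 \sum_iD_i\le-2\beta\,\frac{\Tr M\re^{-\beta M}}{\Tr\re^{-\beta M}}
 \le-2\beta\lambda_{\min}(M)\le2\Phi(M).
\end{equation}
Let $d_n$ and $\tilde d_n$ be the expectations of $D_n$ for $M=H^{[n]}$ and
$M=H^{[n-1]}$, so that $\Phi_n-\Phi_{n-1}=d_n-\tilde d_n$. The first $n$ indices
of $H^{[n]}$ are exchangeable, and so are the last $K-n+1$ indices of
$H^{[n-1]}$. Thus \eqref{sum} gives
\[
 d_n\le\frac{2\Phi_n}n,\qquad \tilde d_n\le\frac{2\Phi_{n-1}}{K-n+1}.
\]
Lemmas~\ref{l3} and~\ref{l4}, the latter applied to $-H'$ with the rows $-h$ and
$-\tilde h$, give
\[
 d_n=(1+O(\varepsilon))\tilde d_n+O(N^{-10}).
\]
Here the exceptional event of Lemma~\ref{l3} contributes at most
$C\beta\re^{-p/2}$, because $D_n$ is at most $\beta$ times the length of the
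row. Since $\Phi_n\ge\log K$ by Jensen's inequality, we obtain
\[
 |\Phi_n-\Phi_{n-1}|\le C\varepsilon\min(d_n,\tilde d_n)+CN^{-10}
 \le\frac{C\varepsilon}K\max(\Phi_n,\Phi_{n-1}).
\]
Hence $\Phi_K=(1+O(\varepsilon))\Phi_0$. Moreover
$0\le\Phi(M)+\beta\lambda_{\min}(M)\le\log K=o(\beta)$. By~\eqref{diag} and
Lemma~\ref{l5} below, $\Phi_0\le\beta(\frac14-e(\tau)+o(1))$, and so
\[
 \liminf\E\lambda_{\min}(H)\ge e(\tau)-\tfrac14 .
\]

Now regard $\lambda_{\min}(H)$ as a Lipschitz function on $\Sp^K$, and let $v$
be a corresponding unit eigenvector. Almost everywhere, the gradient in $X_i$ is
$2v_i\sum_{j\ne i}v_j\nabla k(X_i,X_j)$. The full gradient therefore has norm at
most $2\max_iL_i$, where each $L_i$ is distributed as the variable $L$ of
Lemma~\ref{l3} for $n=K$. By~\eqref{P},
\[
 \|\lambda_{\min}(H)-\E\lambda_{\min}(H)\|_{L^p}\le C\sqrt p\,K^{1/p}N^{-1/8}\le\delta .
\]
Markov's inequality and the Borel--Cantelli lemma give~\eqref{goal}.

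If $\tau<\tau_c$, then $e(\tau)>0$. So $G$ is eventually positive definite,
hence the Gram matrix of unit vectors $\xi_i$, and $\rho_i\mapsto\xi_i/\sqrt2$
is an isometry. If $\tau>\tau_c$, then $\nu_\tau((-\infty,0))>0$, which gives
$cK$ negative eigenvalues. An isometric embedding would make $G$ positive
semi-definite on the vectors with coordinate sum zero, and this allows at most
one negative eigenvalue.
\end{proof}

The next lemma estimates the effect of one row with a small \emph{relative}
error, which is what allowed the $K$ errors above to be summed. Nothing is
assumed about the spectrum of the minor.

\begin{lemma}\label{l4}
Let $H'$ be a fixed real symmetric matrix, and put
\[
 \mathcal Z(h)=\Tr\exp\beta\begin{pmatrix}H'&h\\h^{\mathsf T}&0\end{pmatrix},
 \qquad D(h)=\log\frac{\mathcal Z(h)}{\mathcal Z(0)} .
\]
Then $0\le D(h)\le\beta|h|$. If $h$ is concentrated with covariance $\Sigma$,
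then
\[
 \E D(h)=(1+O(\varepsilon))\,d_*+O(N^{-10}),
\]
where $d_*\ge0$ depends only on $N$, $H'$ and $\Sigma$, and the implied
constants only on $\tau$.
\end{lemma}

\begin{proof}
By Weyl's inequalities, $D$ is $\beta$-Lipschitz. Put
$Z=\mathcal Z(h)-\mathcal Z(0)$ and $\ell(t)=\langle h,\re^{tH'}h\rangle$. The
Laplace transform of $Z$ in the variable $\beta$ is
$\partial_z\log(1-z^{-1}\langle h,(z-H')^{-1}h\rangle)$. Expanding the logarithm
and inverting gives
\begin{equation}\label{dyson}
 Z=\sum_{m\ge1}\frac\beta{m!}\int_0^\beta(\beta-t)^{m-1}\ell^{*m}(t)\,\rd t ,
\end{equation}
where $*$ is convolution on $[0,\infty)$. In particular $D\ge0$.

We split $\ell$ into a part with small relative fluctuations and a part that
enters~\eqref{dyson} almost linearly. Let $\lambda_*$ be the largest eigenvalue
of $H'$ for which $\Tr\Sigma\,1(H'\ge\lambda_*)\ge\delta$. Write $\ell=b+r$ with
\[
 b(t)=\langle h,\re^{t\min(H',\lambda_*)}h\rangle,\qquad
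 r(t)=\langle h,(\re^{tH'}-\re^{t\lambda_*})_+h\rangle .
\]
If $\Tr\Sigma<\delta$, take instead $\lambda_*=-\infty$, $b=0$ and $r=\ell$. Put
$\bar b=\E b$ and $\eta=\langle h,1(H'>\lambda_*)h\rangle$, so that
$\E\eta<\delta$. There is an event $\Omega$ of probability at least
$1-C\delta^{-1}\re^{-p}$ on which
\begin{gather*}
 |h|^2\le\tau+2,\qquad \eta\le2\delta,\qquad |D-\E D|\le3\beta\delta,\\
 \bar b(t)=(1+O(\sqrt\delta))\,b(t)\quad\text{for all }t\in[0,\beta].
\end{gather*}
The first three bounds follow from concentration, \eqref{quad} and Markov's
inequality. For the last, write $b(t)=\re^{t\lambda_*}\langle h,Q_th\rangle$,
where $Q_t=\re^{-t(\lambda_*-H')_+}\le1$ decreases with $t$ and
$\Tr\Sigma Q_t\ge\delta$. Choose $O(1/\delta)$ points of $[0,\beta]$, including
the endpoints, between which $(\Tr\Sigma Q_t)^{1/2}$ changes by at most
$\delta$. Use~\eqref{quad} at these points and monotonicity in between.

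By~\eqref{dyson}, $Z=\sum_{i,j\ge0}Z_{ij}$, where $Z_{00}=0$ and otherwise
\[
 Z_{ij}=\frac\beta{i!\,j!}\int_0^\beta(\beta-t)^{i+j-1}(b^{*i}*r^{*j})(t)\,\rd t\ge0 .
\]
Both $b(t)$ and $r(t)$ are integrals of increasing functions against the
spectral measure of $H'$ in the vector $h$. For $r$ the measure may be
restricted to $(\lambda_*,\infty)$, where it has mass $\eta$. Chebyshev's
association inequality, together with $(x-y)(x'-y')\le xx'-yy'$ for
$x\ge y\ge0$ and $x'\ge y'\ge0$, gives
\[
 b(t)b(t')\le|h|^2\,b(t+t'),\qquad r(t)r(t')\le\eta\,r(t+t').
\]
So $b*b\le\beta|h|^2b$ and $r*r\le\beta\eta r$ on $[0,\beta]$. Consequently
\begin{equation}\label{ratio}
 (i+1)Z_{i+1,j}\le\beta^2|h|^2Z_{ij}\quad(i\ge1),\qquad
 Z_{i,j+1}\le\beta^2\eta\,Z_{ij}\quad(j\ge1).
\end{equation}
Put $g(x)=\sum_ix^i(Z_{i0}+Z_{i1})$. The second inequality in~\eqref{ratio}
shows that $Z=(1+O(\beta^2\delta))g(1)$ on $\Omega$. The first shows that
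\[
 0\le g'(x)\le(x^{-1}+\beta^2|h|^2)\,g(x)\qquad(x>0).
\]
Let $Z^\flat$ be $g(1)$ with $b$ replaced by $\bar b$. On $\Omega$ it lies
between $g(1-C\sqrt\delta)$ and $g(1+C\sqrt\delta)$, and therefore
\begin{equation}\label{flat}
 Z=(1+O(\varepsilon))Z^\flat\qquad\text{on }\Omega .
\end{equation}

The variable $Z^\flat$ is affine in $r$, so $z_*:=\E Z^\flat/\mathcal Z(0)$
depends only on $N$, $H'$ and $\Sigma$. We also need a crude bound on it. With
$\lambda_+=\max(\lambda_{\max}(H'),0)$ we have
$\bar b(t)\le(\tau+1)\re^{t\lambda_+}$, $r(t)\le|h|^2\re^{t\lambda_+}$ and
$\mathcal Z(0)\ge\re^{\beta\lambda_+}$. Inserting these in the series gives
\begin{equation}\label{crude}
 Z^\flat/\mathcal Z(0)\le\re^{C\beta^2}(1+|h|^2).
\end{equation}

Finally let $\psi(x)=(\re^x-1)/x=\int_0^1\re^{sx}\rd s$, whose logarithm is
$1$-Lipschitz. We have $Z/\mathcal Z(0)=D\psi(D)$. On $\Omega$, \eqref{flat} and
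$|D-\E D|\le3\beta\delta$ therefore give
\[
 D\,\psi(\E D)=(1+O(\varepsilon))\,Z^\flat/\mathcal Z(0).
\]
Take expectations. By $D\le\beta|h|$ and~\eqref{crude}, the complement of
$\Omega$ contributes at most $\re^{C\beta^2-p/2}=O(N^{-10})$ to either side.
Thus
\[
 \re^{\E D}-1=(1+O(\varepsilon))z_*+O(N^{-10}).
\]
By concavity of the logarithm, the lemma holds with $d_*=\log(1+z_*)$.
\end{proof}

\begin{lemma}\label{l5}
We have $\liminf\E\lambda_{\min}(W)\ge e(\tau)-\frac14$.
\end{lemma}

\begin{proof}
We use Gordon's inequality~\cite{Go} in the manner of~\cite{TOH}. It concerns
centred Gaussian arrays such that $\E\xi_{ij}\xi_{i'j'}\ge\E\xi'_{ij}\xi'_{i'j'}$,
with equality when $i=i'$. For any constants $c_{ij}$, it states that
$\min_i\max_j(\xi_{ij}+c_{ij})$ is stochastically at least
$\min_i\max_j(\xi'_{ij}+c_{ij})$.

Fix $y>0$ and put $s=N^2y$. By Lemma~\ref{l2}, $1+s\theta_a\ge1/2$ for all $a$
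when $N$ is large. Retain at first only finitely many $\theta_a$. Let $\Gamma$
have rows $g_a^{\mathsf T}$, and split a vector $x=(x_a)$ into $x_-$ and $x_+$
according to the sign of $\theta_a$. Then
\[
 \lambda_{\min}(W)+\sum_a\theta_a
 =\min_{|v|=1,\;x_-}\ \max_{x_+}\Bigl(2\langle x,\Gamma v\rangle-\sum_a\frac{x_a^2}{\theta_a}\Bigr).
\]
Let $\gamma\in\mathbb R$, $g'=(g'_a)$ and $g''\in\mathbb R^K$ be further
independent standard Gaussians, and compare
\[
 \xi=\langle x,\Gamma v\rangle+\gamma|x|\qquad\text{with}\qquad
 \xi'=\langle g',x\rangle+|x|\langle g'',v\rangle .
\]
Their covariances at $(x,v)$ and $(x',v')$ differ by
$(|x||x'|-\langle x,x'\rangle)(1-\langle v,v'\rangle)$, which is nonnegative and
vanishes for $v=v'$. So Gordon's inequality applies to finite nets in balls. We
refine the nets and then let the radius for $x_+$, and afterwards that for
$x_-$, tend to infinity.

On the event $\gamma\le0$, which has probability $1/2$, we have
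$\xi\le\langle x,\Gamma v\rangle$. In the problem for $\xi'$ we use
$2|x|\langle g'',v\rangle\ge-s|x|^2-|g''|^2/s$, after which each $x_a$ can be
optimised separately. The result is that, for all real $t$,
\[
 \P(\lambda_{\min}(W)<t)\le2\,\P(\zeta<t),\qquad
 \zeta:=\sum_a\Bigl(\frac{\theta_a{g'_a}^2}{1+s\theta_a}-\theta_a\Bigr)-\frac{|g''|^2}s .
\]
Integration gives $\E(t-\lambda_{\min}(W))_+\le2\,\E(t-\zeta)_+$. This extends
to the full series by $L^2$ convergence. Taking $t=\E\zeta$, we obtain
\[
 \E\lambda_{\min}(W)\ge\E\zeta-2\sqrt{\Var\zeta}.
\]
Here $\Var\zeta\le8\Tr\cK^2+2K/s^2\to0$. By Lemma~\ref{l2}, the measure with
mass $N^2\theta_a^2$ at $N^2\theta_a$ is supported in $[-o(1),C]$ and converges
in moments. Its limit has mass $\sigma^2$ at $0$ and mass $t^2$ at each
eigenvalue $t$ of $T$. Hence
\[
 \E\zeta=-\sum_a\frac{s\theta_a^2}{1+s\theta_a}-\frac Ks
 \ \longrightarrow\ -\sigma^2y-\Tr\frac{yT^2}{1+yT}-\frac\tau y
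 =\frac{\Theta(y)-\tau}y-\frac14 .
\]
Maximising over $y$ proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} S.~Aida and D.~Stroock, Moment estimates derived from Poincar\'e
and logarithmic Sobolev inequalities, \emph{Math. Res. Lett.} 1 (1994).
\bibitem{AGZ} G.~Anderson, A.~Guionnet and O.~Zeitouni, \emph{An Introduction to
Random Matrices}, Cambridge University Press, 2010.
\bibitem{Cha} S.~Chatterjee, A simple invariance theorem, arXiv:math/0508213.
\bibitem{Che} C.~Cheng, Dimension-free spectral laws and the risk of spectral
filters, arXiv:2611.21254.
\bibitem{CS} X.~Cheng and A.~Singer, The spectrum of random inner-product kernel
matrices, arXiv:1202.3155.
\bibitem{CSn} B.~Collins and P.~\'Sniady, Integration with respect to the Haar
measure on unitary, orthogonal and symplectic group, \emph{Comm. Math. Phys.}
264 (2006).
\bibitem{FM} Z.~Fan and A.~Montanari, The spectral norm of random inner-product
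kernel matrices, \emph{Probab. Theory Related Fields} 173 (2019).
\bibitem{FMRZ} M.~Fannes, F.~de Melo, W.~Roga and K.~\.Zyczkowski, Matrices of
fidelities for ensembles of quantum states and the Holevo quantity,
arXiv:1104.2271.
\bibitem{FS} M.~Fannes and P.~Spincemaille, The mutual affinity of random
measures, arXiv preprint, December 2001.
\bibitem{FC} C.~Fuchs and C.~Caves, Mathematical techniques for quantum
communication theory, \emph{Open Syst. Inf. Dyn.} 3 (1995).
\bibitem{Go} Y.~Gordon, Some inequalities for Gaussian processes and
applications, \emph{Israel J. Math.} 50 (1985).
\bibitem{Ha} U.~Haagerup, On Voiculescu's $R$- and $S$-transforms for free
non-commuting random variables, \emph{Fields Inst. Commun.} 12 (1997).
\bibitem{He} S.~Helgason, \emph{Groups and Geometric Analysis}, Academic Press,
1984.
\bibitem{HP} F.~Hiai and D.~Petz, \emph{The Semicircle Law, Free Random
Variables and Entropy}, American Mathematical Society, 2000.
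\bibitem{KNH} D.~Kogan, S.~Nandy and J.~Huang, Extremal eigenvalues of random
kernel matrices with polynomial scaling, arXiv:2410.17515.
\bibitem{LK} A.~Laha and S.~Kumar, Random density matrices: analytical results
for mean fidelity and variance of squared Bures distance, arXiv:2211.05587.
\bibitem{LY} Y.~M.~Lu and H.-T.~Yau, An equivalence principle for the spectrum
of random inner-product kernel matrices with polynomial scalings,
arXiv:2205.06308.
\bibitem{MSS} J.~Mingo, P.~\'Sniady and R.~Speicher, Second order freeness and
fluctuations of random matrices: II. Unitary random matrices,
arXiv:math/0405258.
\bibitem{PPZ} Z.~Pucha{\l}a, {\L}.~Pawela and K.~\.Zyczkowski,
Distinguishability of generic quantum states, arXiv:1507.05123.
\bibitem{SX} P.~Sarnak and X.~Xue, Bounds for multiplicities of automorphic
representations, \emph{Duke Math. J.} 64 (1991).
\bibitem{TOH} C.~Thrampoulidis, S.~Oymak and B.~Hassibi, Regularized linear
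regression: a precise analysis of the estimation error, \emph{Proc. COLT}, 2015.
\bibitem{ZS1} K.~\.Zyczkowski and H.-J.~Sommers, Induced measures in the space
of mixed quantum states, \emph{J. Phys. A} 34 (2001).
\bibitem{ZS2} K.~\.Zyczkowski and H.-J.~Sommers, Average fidelity between random
quantum states, arXiv:quant-ph/0311117.
\end{thebibliography}

\end{document}
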